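\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathsf{Reg}_n(\pi,\mathbf{x})}
\newcommand{\CVaR}{\mathrm{CVaR}_\delta}

\title{From Rounded Demands to Newsvendor Regret:\\
A Short Proof of the Exact Guarantee for Weighted ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
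\maketitle

\begin{abstract}
Besbes, Ma and Mouchtaki showed that, in the contextual Newsvendor problem, the
worst-case regret of any Weighted Empirical Risk Minimization (ERM) policy is
given exactly by a line search over Bernoulli instances. We prove their theorem
from the definitions in less than a page. The idea is to round every demand, past
and future, to $0$ or $1$ at a common threshold. The policy commutes with this
rounding, and the loss is the average over thresholds of the rounded loss. Only
binary demand remains to be studied, and there the worst case is read from the
sign of one slope. The proof needs no formula for the distribution of the
decision, no formula for the oracle, and no auxiliary class of policies. A few
more lines recover the versions of the theorem for separable policies and for
other tie-breaking rules. Since the rounding acts on sample paths, it also
reduces the worst case to Bernoulli demand under Conditional Value-at-Risk.

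\medskip\noindent
\textbf{keywords:} contextual newsvendor, weighted empirical risk minimization,
worst-case regret, threshold decomposition, coupling
\end{abstract}

\section{Introduction}

A baker has to decide how many loaves to stock on the opening day of a new shop.
She has demand records from her other shops, some of which resemble the new one
more than others. She weighs the records accordingly and stocks the quantity that
would have done best on them. How much can she lose, compared with someone who
knows the demand distribution of the new shop?

\citet{BMM}, henceforth BMM, answered this question exactly. If each past
distribution lies within a prescribed Kolmogorov distance of the new one, then the
worst case has all-or-nothing demand, with every past distribution shifted as far
as allowed in the misleading direction.

The baker can see why by thinking about one loaf at a time. She stocks the
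fortieth loaf when the records with a demand of at least forty carry enough
weight. Whether this was a mistake depends only on whether the new demand reaches
forty. Thus each loaf is a Newsvendor problem with binary demand, which she solves
\emph{with the same policy}, and her total loss is the sum over loaves. This paper
turns that remark into a proof.

\subsection{Main Contributions}

\subsubsection{Performance characterization: a proof by rounding}

We give a new proof of the main result of BMM (their Theorem~2), under the same
hypotheses. The formal statement is Theorem~\ref{thm:main}.

\begin{theorem*}[BMM, informal version]
Whatever the sample size, the weights and the contexts, the worst-case regret of
Weighted ERM equals its worst regret over an explicit one-parameter family of
Bernoulli instances.
\end{theorem*}

The original proof passes through two auxiliary classes of policies, six
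intermediate statements and two cost formulas from earlier work. Ours has one
lemma, which involves no probability, followed by two short steps.
Table~\ref{tab:example} shows the mechanism on one sample path.

\begin{table}[h!]
\centering
\begin{tabular}{lccccc}
threshold $t$ & $[0,0.2)$ & $[0.2,0.5)$ & $[0.5,0.7)$ & $[0.7,0.9)$ & $[0.9,1)$\\
\hline
rounded samples & $(1,1,1)$ & $(0,1,1)$ & $(0,0,1)$ & $(0,0,1)$ & $(0,0,0)$\\
their median & 1 & 1 & 0 & 0 & 0\\
rounded new demand & 1 & 1 & 1 & 0 & 0\\
loss & 0 & 0 & $1/2$ & 0 & 0
\end{tabular}
\caption{\textbf{Rounding one sample path.} Both unit costs are $1/2$, the samples
are $(0.2,0.5,0.9)$ with equal weights, and the new demand is $0.7$. ERM orders the
median $0.5$ and loses $0.1$, which is the integral of the last row.}
\label{tab:example}
\end{table}

\subsubsection{Reach of the argument}

BMM also state their formula for non-decreasing separable policies, for other
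tie-breaking rules, and under pairwise constraints on the distributions. Each
variant takes a few additional lines here. In Section~\ref{sec:risk} we show that
rounding also handles a risk-averse criterion, for which the separability used by
BMM fails.

\subsection{Literature review}

\noindent\textbf{Exact Newsvendor guarantees.}
\citet{BM} found that Bernoulli distributions are the worst case for the relative
regret of ERM with i.i.d.\ samples. \citet{CM} gave a simplified proof of that
result, using an integral formula for expected regret that follows \citet{Lin}.
Their analysis has neither weights nor contexts. The theorem studied here is due
to BMM, and \citet{KM} extend its method to censored demand. All these arguments
start from a formula for the expected regret in terms of distribution functions;
we compare them with ours in Section~\ref{sec:previous}. Closer to us in spirit,
\citet{BR} obtain a Bernoulli reduction for a risk-averse i.i.d.\ model. They
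approximate the demand by a discrete distribution and use convexity to remove its
interior support points one after another. Rounding removes all of them at once
and needs no approximation.

\medskip
\noindent\textbf{Threshold decomposition.}
The tools we use are classical. In signal processing, the fact that medians and
their relatives commute with thresholding is called threshold decomposition
\citep{FCG,WCG}, and \citet{CL} use it to split the mean absolute error of a stack
filter into binary errors. For the quantile loss, the corresponding splitting
underlies the reduction to classification of \citet{LOZ} and is a case of the
mixture representation of \citet[Theorem~1a]{EGJK}. We therefore claim no novelty
for Lemma~\ref{lem:round}, nor for the standard coupling of Bernoulli variables
through uniform ones. Our contribution is to show that these tools, applied to a
whole instance, suffice for the theorem of BMM.

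\subsection{Notation and proofs}

We identify a distribution on $[0,1]$ with its cumulative distribution function
(cdf), and write $z^+=\max(z,0)$. For real $\mu$, $\B(\mu)$ is the Bernoulli
distribution whose mean is the point of $[0,1]$ closest to $\mu$. The
\emph{rounding} of $z\in[0,1]$ at the threshold $t\in[0,1)$ is
\[
[z]_t=\ind\{z>t\},
\]
and vectors are rounded coordinate by coordinate. Statement numbers of BMM refer
to their revision of September 2025. \textit{Proofs are in the appendices, and
Appendix~\ref{app:main} contains the entire proof of the main result.}

\section{Problem Formulation}

We use the model of BMM. Orders and demands lie in $[0,1]$. The unit underage and
overage costs are normalized to $q$ and $1-q$, with $q\in[0,1]$, so that an order
$a$ facing a demand $y$ loses
\[
\ell(a,y)=(1-q)\,(a-y)^+ + q\,(y-a)^+ .
\]
Its expected loss and its regret under a distribution $F$ are
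\[
L(a,F)=\E_{y\sim F}[\ell(a,y)],
\qquad
R(a,F)=L(a,F)-\min_{a'\in[0,1]}L(a',F).
\]

\noindent\textbf{Data-generation process.}
Fix $n\ge1$ and contexts $\mathbf{x}=(x_0,\ldots,x_n)$, where $x_0$ is the new
one. Given a non-negative dissimilarity function $d$, put $d_i=d(x_0,x_i)$. The
demands $y_0,\ldots,y_n$ are independent, with $y_i\sim F_i$. The decision-maker
sees $\by=(y_1,\ldots,y_n)$ and then faces $y_0$.

\begin{definition}[Local condition]
An instance $(F_0,\ldots,F_n)$ is feasible if
$\|F_i-F_0\|_K:=\sup_t|F_i(t)-F_0(t)|\le d_i$ for $i=1,\ldots,n$. It is a
Bernoulli instance if all its distributions are supported on $\{0,1\}$.
\end{definition}

\noindent\textbf{Policies and objective.}
A policy $\pi$ maps $\by$ to an order $\pi(\by)\in[0,1]$. It may depend on the
fixed contexts, which we omit from its arguments. If it is randomized, its coins
are independent of the demands and are included in all expectations. The
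worst-case regret of $\pi$ is
\begin{equation}\label{eq:reg}
\Reg=\sup_{(F_0,\ldots,F_n)\text{ feasible}}
\E_{\by\sim F_1\times\cdots\times F_n}\big[R(\pi(\by),F_0)\big].
\end{equation}
We abbreviate its regret on a Bernoulli instance as
\[
\rho(\mu_0;\mu_1,\ldots,\mu_n)
=\E_{\bb\sim\B(\mu_1)\times\cdots\times\B(\mu_n)}\big[R(\pi(\bb),\B(\mu_0))\big].
\]

\noindent\textbf{Weighted ERM.}
The policies of interest order a weighted quantile of the samples, which is the
smallest minimizer of the weighted empirical loss $\sum_i w_i\,\ell(a,y_i)$.

\begin{definition}[Weighted ERM]\label{def:werm}
Given non-negative weights $w_1,\ldots,w_n$, which may depend on $\mathbf{x}$ and
are normalized to sum to one, the Weighted ERM policy is
\[
\pi(\by)=\inf\Big\{a\in[0,1]:\ \sum_{i=1}^n w_i\,\ind\{y_i\le a\}\ge q\Big\}.
\]
\end{definition}

\section{Main Results: Rounding and Performance Characterization}

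Section~\ref{sec:previous} recalls how the existing arguments proceed.
Section~\ref{sec:rounding} presents the rounding approach and the main theorem, and
Section~\ref{sec:classes} carries it over to wider classes of policies.

\subsection{What formula-based arguments require}\label{sec:previous}

BMM take expectations first. From two cost formulas of \citet{BM}, one for an
arbitrary order and one for the oracle, they derive
\begin{equation}\label{eq:old}
\E\big[R(\pi(\by),F_0)\big]
=\int_0^1\Big(\Prob(\pi(\by)\le t)\,\big(q-F_0(t)\big)+\big(F_0(t)-q\big)^+\Big)\,dt
\end{equation}
(their Lemma~2). To maximize the integrand, and to match the maximum with a
Bernoulli instance (their Propositions~1 and~2), they need $\Prob(\pi(\by)\le t)$
to be a non-decreasing function of $F_1(t),\ldots,F_n(t)$. They get this by showing
that Weighted ERM is a ``counting'' policy, proving that counting functions are
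monotone, expanding the probability as a polynomial with one term per subset of
samples, and finding the sign of its slopes (their Propositions~3 and~4, and one
more in their Appendix~B). The shorter i.i.d.\ analysis of \citet{CM} also rests
on a version of \eqref{eq:old}. It is obtained by writing the expected loss through
the cdf, splitting the integral at the oracle's quantile, and expressing the
distribution of the order through the empirical cdf.

The outcome of these computations is that the integrand of \eqref{eq:old} is the
regret of a Bernoulli instance. We construct that instance directly from the
demands, before any expectation is taken. Then neither \eqref{eq:old} nor any of
its ingredients has to be derived. We do not even use that the oracle orders a
quantile.

\subsection{Reduction without separability: a rounding approach}\label{sec:rounding}

The next lemma describes how the loss and the policy respond to rounding.

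\begin{lemma}\label{lem:round}
\textup{(i)} For all $a,y\in[0,1]$, we have
$\ell(a,y)=\int_0^1\ell([a]_t,[y]_t)\,dt$.

\noindent\textup{(ii)} A Weighted ERM policy $\pi$ is non-decreasing in each
sample, and $[\pi(\by)]_t=\pi([\by]_t)$ for all $\by\in[0,1]^n$ and $t\in[0,1)$.
\end{lemma}

Part (ii) is a relative of the counting property of BMM. The useful difference is
that its right side is the policy itself, run on rounded data. Together, the two
parts give on every sample path
\begin{equation}\label{eq:path}
\ell\big(\pi(\by),y_0\big)=\int_0^1\ell\big(\pi([\by]_t),[y_0]_t\big)\,dt .
\end{equation}
The local condition says precisely that the rounded demands form a feasible
Bernoulli instance at every threshold. By \eqref{eq:path}, the loss of the policy
is its average loss on these instances. Their oracles do at least as well on
average as the original oracle, since they can use its rounded order. So no
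instance has a larger regret than the Bernoulli worst case.

Among Bernoulli instances we push the past means to their limits, as BMM do in
their Proposition~2. Against binary demand the expected loss is affine in the
order, so the adversary wants the samples to be all large or all small. This gives
the main result.

\begin{theorem}[BMM, Theorem~2]\label{thm:main}
Let $n\ge1$, let $\mathbf{x}$ be arbitrary, and let $\pi$ be a Weighted ERM policy.
Then
\begin{equation}\label{eq:main}
\begin{split}
\Reg=\max\Big\{&\sup_{\mu_0\in[0,1-q]}\rho(\mu_0;\mu_0+d_1,\ldots,\mu_0+d_n),\\
&\sup_{\mu_0\in[1-q,1]}\rho(\mu_0;\mu_0-d_1,\ldots,\mu_0-d_n)\Big\}.
\end{split}
\end{equation}
\end{theorem}

As BMM observe, the instances in \eqref{eq:main} also respect the natural
constraints between past distributions.

\begin{corollary}[BMM, Corollary~1]\label{cor:pair}
Suppose that $d$ is symmetric and obeys the triangle inequality. Then
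\eqref{eq:main} remains true when the constraints $\|F_i-F_j\|_K\le d(x_i,x_j)$,
for all $i$ and $j$, are added to \eqref{eq:reg}.
\end{corollary}

\subsection{Other classes of policies}\label{sec:classes}

The proof of Theorem~\ref{thm:main} does not rely on this subsection. Here we note
that a monotone policy need not commute with rounding exactly. It may do so only in
distribution, or only on average over the threshold. The first possibility covers
the general class of BMM.

\begin{definition}[Non-decreasing separable policies]
A possibly randomized policy $\pi$ is non-decreasing separable if some function
$P^\pi:[0,1]^n\to[0,1]$, non-decreasing in each argument, satisfies
$\Prob(\pi(\by)\le t)=P^\pi(F_1(t),\ldots,F_n(t))$ for all $t$ and all
$F_1,\ldots,F_n$.
\end{definition}

The second possibility leads to integrals in the sense of \citet{Choquet}, up to an
additive constant.

\begin{definition}[Layered policies]
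A deterministic policy $\pi$ is layered if it is non-decreasing in each sample and
$\pi(\by)=\int_0^1\pi([\by]_t)\,dt$ for all $\by\in[0,1]^n$.
\end{definition}

Since $z=\int_0^1[z]_t\,dt$, every non-decreasing policy that commutes with rounding
is layered. This includes Weighted ERM and all order statistics. Constant policies
are layered, and so are convex combinations of layered policies.

\begin{proposition}\label{prop:classes}
Theorem~\ref{thm:main} and Corollary~\ref{cor:pair} hold for
\begin{enumerate}
\item[\textup{(i)}] every non-decreasing separable policy;
\item[\textup{(ii)}] every layered policy, and in particular every fixed convex
combination of the smallest and the largest minimizer of the weighted empirical
loss.
\end{enumerate}
\end{proposition}

Part (i) gives Theorem~1 of BMM, and part (ii) contains the tie-breaking theorem of
their Appendix~D.

\section{A New Insight on Risk-Averse Regret}\label{sec:risk}

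Formula \eqref{eq:old} concerns a mean, whereas \eqref{eq:path} concerns the random
loss itself. The difference matters under risk aversion. Following \citet{BR},
consider the negative profit $c(a,y)=\ell(a,y)-qy$ and a level $\delta\in(0,1)$. The
Conditional Value-at-Risk of a bounded random variable $X$ is the average of its
quantiles above level $\delta$. It has the standard representation
\citep[Section~4.4]{FS}
\begin{equation}\label{eq:cvar}
\CVaR[X]=\sup\big\{\E[ZX]:\ 0\le Z\le 1/(1-\delta),\ \E[Z]=1\big\}.
\end{equation}
The \emph{combined-risk regret} of $\pi$ on an instance is
\[
\CVaR\big[c(\pi(\by),y_0)\big]-\inf_{a\in[0,1]}\CVaR\big[c(a,y_0)\big],
\]
where the first term accounts for the samples, the new demand and the coins of the
policy together. \citet{BR} point out that this regret is not separable across the
values of the cdf, so that pointwise optimization as in Section~\ref{sec:previous}
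is unavailable. Rounding still applies.

\begin{proposition}\label{prop:cvar}
Let $\pi$ be a layered policy, possibly drawn at random independently of the
demands. The supremum of its combined-risk regret over feasible instances equals
the supremum over feasible Bernoulli instances.
\end{proposition}

With $d_1=\cdots=d_n=0$, this recovers the reduction of
\citet[Theorem~2]{BR} for the combined-risk regret of mixtures of convex
combinations of order statistics. The proposition extends that reduction to
weighted policies and unequal distributions. It does not identify the worst past
means.

\section{Conclusion}

Bernoulli demand is the worst case for Weighted ERM because the policy, the loss
and the local condition are all compatible with rounding at a threshold. Used on
sample paths, this fact yields the theorem of BMM without any formula for the
regret of a general instance. It also gives a common reason for the risk-neutral
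and risk-averse reductions, which had been proved by different methods. We leave
open whether the risk-averse problem with unequal distributions can likewise be
reduced to a line search.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:rounding}}\label{app:main}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:round}}]
(i) The integrand is $1-q$ if $y\le t<a$, is $q$ if $a\le t<y$, and is $0$
otherwise.

(ii) Call $S\subseteq\{1,\ldots,n\}$ heavy if $\sum_{i\in S}w_i\ge q$. An order $a$
meets the condition in Definition~\ref{def:werm} exactly when some heavy set $S$ has
$y_i\le a$ for all $i\in S$. Hence, with $\max\emptyset=0$,
\[
\pi(\by)=\min_{S\text{ heavy}}\ \max_{i\in S}\ y_i .
\]
This is non-decreasing in each sample. The map $z\mapsto[z]_t$ is non-decreasing and
fixes $0$, so it passes through the minimum and the maxima.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
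Let $M$ be the right side of \eqref{eq:main}. The instances that define $M$ are
feasible, because $\|\B(\mu)-\B(\mu')\|_K\le|\mu-\mu'|$. So $\Reg\ge M$, and it
remains to show that every feasible instance has regret at most $M$.

\medskip
\noindent\textit{Step 1: Bernoulli instances.}
Let the means be $\mu_0,\ldots,\mu_n\in[0,1]$, with $|\mu_i-\mu_0|\le d_i$. Since
\[
L(a,\B(\mu_0))=q\mu_0+(1-q-\mu_0)\,a,
\]
the regret at fixed $\mu_0$ is an affine function of the mean order $\E[\pi(\bb)]$,
with slope $1-q-\mu_0$. The mean order is non-decreasing in $\mu_1,\ldots,\mu_n$,
because $\pi$ is non-decreasing and we may take $b_i=\ind\{U_i\le\mu_i\}$ with $U_i$
independent and uniform on $(0,1)$. So the regret does not fall if we raise every
past mean $\mu_i$ to $\mu_0+d_i$ when $\mu_0\le1-q$, and lower it to $\mu_0-d_i$
otherwise. Thus $\rho(\mu_0;\mu_1,\ldots,\mu_n)\le M$.

\medskip
\noindent\textit{Step 2: All instances.}
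Let $(F_0,\ldots,F_n)$ be feasible. For each $t\in[0,1)$, the rounded demands
$[y_0]_t,\ldots,[y_n]_t$ are independent with means $1-F_0(t),\ldots,1-F_n(t)$, so
they form a feasible Bernoulli instance. For any fixed order $a\in[0,1]$,
\[
\E\big[\ell(\pi(\by),y_0)-\ell(a,y_0)\big]
\stackrel{(a)}{=}
\int_0^1\E\Big[\ell\big(\pi([\by]_t),[y_0]_t\big)-\ell\big([a]_t,[y_0]_t\big)\Big]\,dt
\stackrel{(b)}{\le}M .
\]
Here $(a)$ is Lemma~\ref{lem:round} with Fubini's theorem. For $(b)$, the integrand
compares $\pi$ with the fixed order $[a]_t$ on the rounded instance. It is therefore
at most the regret on that instance, which is at most $M$ by Step~1. Choosing $a$ to
minimize $L(\cdot,F_0)$ gives $\E[R(\pi(\by),F_0)]\le M$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:pair}}]
Adding constraints cannot raise the supremum. The instances in \eqref{eq:main} remain
feasible, since they satisfy $\|F_i-F_j\|_K\le|d_i-d_j|\le d(x_i,x_j)$ for
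$i,j\ge1$.
\end{proof}

\section{Proofs for Section~\ref{sec:classes}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:classes}}]
The proof of Theorem~\ref{thm:main} uses the policy in two places. Step~1 needs the
mean order on Bernoulli samples to be non-decreasing in their means. Step~2 needs
$(a)$, and ``$\le$'' is enough there. We check both points.
Corollary~\ref{cor:pair} then follows as before.

\medskip
(i) The cdf of $\B(\mu_i)$ is constant on $[0,1)$. So on Bernoulli samples with means
$\mu_i\in[0,1]$, the cdf of the order is constant on $[0,1)$ too, and the order has
distribution
\[
\B\big(1-P^\pi(1-\mu_1,\ldots,1-\mu_n)\big).
\]
Its mean is non-decreasing in each $\mu_i$. Taking $\mu_i=1-F_i(t)$ shows that
$\pi([\by]_t)$ has distribution $\B(\Prob(\pi(\by)>t))$, which is that of
$[\pi(\by)]_t$. Both variables are independent of $y_0$, so $(a)$ follows from
Lemma~\ref{lem:round}(i).

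\medskip
(ii) A layered policy is non-decreasing, so Step~1 is unchanged. The pair
$(\pi(\by),y_0)$ is the average over $t$ of the pairs $(\pi([\by]_t),[y_0]_t)$, and
$\ell$ is jointly convex. By Jensen's inequality, \eqref{eq:path} holds with
``$\le$''. Lemma~\ref{lem:round}(i) still applies to $\ell(a,y_0)$, so $(a)$ holds
with ``$\le$''.

For the last claim, it suffices to show that the largest minimizer in $[0,1]$ of the
weighted empirical loss is layered. This loss is convex, with right derivative
$\sum_i w_i\ind\{y_i\le a\}-q$ at $a$. If $q=1$, the largest minimizer is the
constant $1$. Otherwise it is the first $a$ at which this derivative is positive.
The proof of Lemma~\ref{lem:round}(ii) then applies, with heavy sets defined by
$\sum_{i\in S}w_i>q$.
\end{proof}

\section{Proofs for Section~\ref{sec:risk}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cvar}}]
Let $M_\delta$ be the supremum over feasible Bernoulli instances. We fix a feasible
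instance and show that its combined-risk regret is at most $M_\delta$.

\medskip
\noindent\textit{Step 1: One maximizer for all fixed orders.}
Write $y_0=F_0^{-1}(U)$, where $F_0^{-1}$ is the quantile function and $U$ is uniform
on $(0,1)$ and independent of $\by$ and $\pi$. Put
$Z^*=\ind\{U\le1-\delta\}/(1-\delta)$. If $g$ is bounded and non-increasing and $Z$ is
admissible in \eqref{eq:cvar}, then
\[
(Z^*-Z)\big(g(U)-g(1-\delta)\big)\ge0 .
\]
Taking expectations gives $\CVaR[g(U)]=\E[Z^*g(U)]$. The function
$c(a,y)=\max\{-qa,\,(1-q)a-y\}$ is non-increasing in $y$. Hence $Z^*$ attains the
supremum in \eqref{eq:cvar} for $c(a,y_0)$ and for $c([a]_t,[y_0]_t)$, whatever $a$
and $t$.

\medskip
\noindent\textit{Step 2: Rounding.}
For any admissible $Z$ and any fixed order $a$,
\begin{align*}
\E\big[Z\,c(\pi(\by),y_0)\big]-\CVaR\big[c(a,y_0)\big]
&=\E\big[Z\,c(\pi(\by),y_0)-Z^*c(a,y_0)\big]\\
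&\stackrel{(a)}{\le}\int_0^1
\E\Big[Z\,c\big(\pi([\by]_t),[y_0]_t\big)-Z^*c\big([a]_t,[y_0]_t\big)\Big]\,dt
\stackrel{(b)}{\le}M_\delta .
\end{align*}
In $(a)$, the first term is bounded on each sample path by Jensen's inequality, since
$c$ is jointly convex, $\pi$ is layered and $Z\ge0$. The second term is unchanged, by
Lemma~\ref{lem:round}(i) and $y_0=\int_0^1[y_0]_t\,dt$. For $(b)$, formula
\eqref{eq:cvar} and Step~1 bound the integrand by
\[
\CVaR\big[c(\pi([\by]_t),[y_0]_t)\big]-\CVaR\big[c([a]_t,[y_0]_t)\big].
\]
This is at most the combined-risk regret on the rounded instance, which is a feasible
Bernoulli instance. Taking the supremum over $Z$ and $a$ completes the proof.
\end{proof}

\end{document}
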